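\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\up}{\overline{\pi}}
\newcommand{\lo}{\underline{\pi}}

\title{How far information can replace strength in Colonel Blotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two players who divide resources among battlefields with random valuations. The player with the smaller budget observes the valuations, and its opponent knows only their finite prior. We prove that the informed player can never guarantee more in the Colonel Blotto game, where budgets bind on every draw, than in the General Lotto game, where they bind on average. This holds for every such prior and any number of battlefields. An example shows that hard budgets can help the weaker player when the stronger one is informed instead. We then bound the informed weaker player's payoff in both games by an explicit function of the marginal laws of the valuations. When all valuations lie in $[\alpha,1]$, it cannot win unless the budget ratio exceeds $4\alpha/(1+3\alpha)$. With at least $1+1/\alpha$ battlefields, it wins under a suitable prior at every larger ratio. We also obtain exact Blotto equilibria, in an explicit parameter region, for the three-battlefield model of Paarporn, Chandan, Alizadeh and Marden.
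\end{abstract}

\section{Introduction}

A competitor who knows which objectives matter can sometimes defeat a richer opponent who does not. The Colonel Blotto game is a natural setting in which to measure this effect. Each of two players splits a fixed budget among several battlefields, and each battlefield goes to the larger allocation. Because the fixed budget makes the game difficult, most analyses turn to the General Lotto game, in which spending is constrained only in expectation. The relaxation gives new strategies to \emph{both} players, so it is not clear what a Lotto result implies about the original game.

With complete information, the relationship is known in several cases. Gross and Wagner \cite{GW} solved the Blotto game on two battlefields, and Roberson \cite{Rob} treated equally valued battlefields. Kovenock and Roberson \cite{KR} solved the Lotto game for arbitrary valuations. Perchet, Rigollet and Le Gouic \cite{PRL} used joint mixability \cite{WW16} to show that the Lotto equilibrium marginals can be realized with hard budgets exactly when no battlefield carries more than a fraction $\gamma/2$ of the total value, where $\gamma\le 1$ is the budget ratio. Bichler and Ghosh \cite{BG} gave an approximation scheme that also covers the remaining instances. The survey \cite{PM} describes the relaxation as favoring the weaker player, and illustrates this with equally valued battlefields.

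Paarporn, Chandan, Alizadeh and Marden \cite{PCAM} introduced the model in which only the weaker player sees the valuations. They solved a symmetric two-battlefield Blotto game, which the informed player always loses, and a cyclic three-battlefield Lotto game, which it can win. Their later papers \cite{PCAM22,PCAM25} concern Lotto games. This leaves open how much more the informed player could obtain from other priors, from more battlefields, or from the hard constraint on its opponent.

Our main result is that the last of these never helps. For every prior, the informed weaker player's Blotto payoff is at most its Lotto payoff (Section \ref{sec:blotto}). Unlike the transfer in \cite{PRL}, this needs no assumption that the Lotto marginals can be realized with hard budgets. We are not aware of an earlier general proof even with complete information. The principle depends on who is informed: we give a four-battlefield game with an informed \emph{stronger} player in which hard budgets strictly help the weaker one.

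The comparison lets us determine how far the results of \cite{PCAM} can be improved (Section \ref{sec:limits}). We bound the informed player's payoff in terms of the marginal laws of the valuations, and construct priors that attain the bound under an explicit balance condition. For valuations in $[\alpha,1]$ and at least $1+1/\alpha$ battlefields, this gives the exact budget ratio above which the informed player can win. We also show that the three-battlefield payoff of \cite{PCAM} is an upper bound under hard budgets, and is exact in an explicit region. The comparison theorem is proved in Section \ref{sec:proof}.

\section{Model}\label{sec:model}

\subsection{Blotto and Lotto games with asymmetric information}

We use the model of \cite{PCAM}. Players $I$ and $U$ have budgets $X_I,X_U>0$, and $\gamma:=X_I/X_U$. There are $n\ge2$ battlefields with positive valuations $\bm v=(v^1,\dots,v^n)$. If $I$ allocates $\bm x\in\mathbb R_+^n$ and $U$ allocates $\bm y\in\mathbb R^n_+$, then $I$ receives
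\[
u(\bm x,\bm y;\bm v):=\sum_{j=1}^n v^j\,\mathrm{sgn}(x_j-y_j),
\]
and $U$ receives the negative. We extend $u$ to mixed strategies by taking expectations.

In the Colonel Blotto game, a player with budget $X$ chooses from the set $\mathcal B(X)$ of distributions on $\mathbb R_+^n$ whose coordinates sum to at most $X$ almost surely. In the General Lotto game, it chooses from the set $\mathcal L(X)$ of distributions for which this holds in expectation. Requiring the whole budget to be spent changes nothing, since raising a bid never hurts.

The vector $\bm v$ is drawn from a commonly known prior with finite support. Player $I$ observes it and chooses a feasible strategy $F_I(\bm v)$ in each state. Player $U$ chooses a single feasible strategy $F_U$. The upper and lower values are
\begin{align*}
\up&:=\inf_{F_U}\sup_{F_I}\E\,u(F_I(\bm v),F_U;\bm v),\\
\lo&:=\sup_{F_I}\inf_{F_U}\E\,u(F_I(\bm v),F_U;\bm v),
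\end{align*}
with a superscript $\CB$ or $\GL$ to name the game. Always $\lo\le\up$, and both equal $I$'s equilibrium payoff if a Bayes-Nash equilibrium exists. Our bounds do not presuppose existence. We say that $I$ \emph{wins} if $\lo>0$.

\subsection{Joint mixability}

We use one external result, due to Wang and Wang \cite{WW16}. Consider finitely many distributions with nonincreasing densities on supports $[0,R_j]$, and with means $\mu_j$. They can be coupled to have a constant sum if
\[
\textstyle\max_j R_j\le\sum_j\mu_j\le\sum_jR_j-\max_jR_j .
\]
Since $\mu_j\le R_j/2$, the first inequality implies the second. The following form is convenient.

\begin{lemma}\label{lem:mix}
Let $Q_1,\dots,Q_n$ be continuous, convex and nondecreasing on $[0,1]$. Put $C=\sum_jQ_j(0)$, $R=\max_j(Q_j(1)-Q_j(0))$ and $\mu=\sum_j\int_0^1Q_j-C$. There are random variables $W_j$, each uniform on $[0,1]$, such that almost surely
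\[
\textstyle\sum_jQ_j(W_j)\le C+\max\{R,\mu\}.
\]
If $R\le\mu$, the sum equals $C+\mu$ almost surely.
\end{lemma}
\begin{proof}
We may assume $Q_j(0)=0$. Suppose first that each $Q_j$ has positive slope at $0$, so that $Q_j(W_j)$ has a bounded nonincreasing density. If $R\le\mu$, apply the cited result. If $R>\mu$, adjoin two variables uniform on $[0,R-\mu]$, apply the result, and discard them. In general, add $\varepsilon w$ to each $Q_j(w)$ and take a weak limit point of the couplings as $\varepsilon\to0$. For the last claim, a random variable bounded above by its mean is constant.
\end{proof}

\section{Colonel Blotto results}\label{sec:blotto}

Our main result says that the stronger player can replace any Lotto strategy by a Blotto strategy that is, up to an arbitrarily small error, as secure in every state at once.

\begin{theorem}\label{thm:main}
Let $\gamma<1$. For every $F_U\in\mathcal L(X_U)$ and $\varepsilon>0$ there is $G_U\in\mathcal B(X_U)$ such that, for all $\bm v$,
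\[
\sup_{F\in\mathcal B(X_I)}\!u(F,G_U;\bm v)\le\!\sup_{F\in\mathcal L(X_I)}\!u(F,F_U;\bm v)+\varepsilon\|\bm v\|_1 .
\]
Consequently, $\up^{\CB}\le\up^{\GL}$ for every prior.
\end{theorem}

The proof is given in Section \ref{sec:proof}. In general, $G_U$ cannot have the same marginals as $F_U$. For example, in the three-battlefield game of \cite{PCAM} with nearly equal budgets and nearly worthless minor battlefields, $U$'s equilibrium bid on a single battlefield ranges up to almost $2X_U$.

One might expect that hard budgets favor the stronger player under any information structure. This is false.

\begin{proposition}\label{prop:reverse}
Let $\bm v$ be a uniformly random cyclic shift of $(1,2,4,15)$. Let $X_I=22$ and $X_U=22-\frac1{13}$, so that the informed player is stronger. Then
\[
\up^{\CB}\le 11<11+\tfrac1{26}\le\lo^{\GL}.
\]
\end{proposition}
\begin{proof}
Associate the valuations $1,2,4,15$ with the intervals $[0,1]$, $[1,3]$, $[3,7]$, $[7,22]$ of the same lengths. Their midpoints sum to $22$, so in the Lotto game $I$ can bid uniformly on the interval associated with each battlefield's valuation. A bid $y$ by $U$ then captures expected value $\min\{y,22\}/4$. Hence $\lo^{\GL}\ge22-X_U/2=11+\frac1{26}$.

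For the Blotto game, let $Y$ have the distribution function $F$ with densities $\frac14,\frac18,\frac1{16},\frac1{60}$ on the four intervals. Player $U$ can give every bid the law of $\min\{Y,20\}$ as follows. With probability $\frac2{15}$, it bids $20$ on a uniformly chosen battlefield and makes the other three bids uniform on $[0,1]$ with sum $\frac32$. Otherwise, each bid has density $\frac{15}{13}$ times $\frac3{20},\frac18,\frac1{16},\frac1{60}$ on $[0,1]$, $[1,3]$, $[3,7]$, $[7,20]$. This density is nonincreasing, and the four means sum to $\frac{285}{13}=X_U\ge20$. Lemma \ref{lem:mix} provides both couplings.

We claim that $I$ captures at most $\frac{33}2$ in each state, even if it wins all ties. Suppose all its bids are below $20$. The concave function $v^jF$ has slope $\frac14$ at the midpoint of the interval associated with $v^j$. Summing the tangent bounds at these midpoints gives
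\[
\textstyle\sum_jv^jF(x_j)\le\frac18(1+6+20+105)=\frac{33}2 .
\]
If $I$ bids at least $20$ on the battlefield worth $15$, it has at most $2$ left. Since $4F(x)\le\frac{1+x}2$ and $2F(x)\le\frac x2$, the other battlefields yield at most $\frac32$. If it bids at least $20$ elsewhere, it captures at most $7+15F(2)<\frac{33}2$. Hence $\up^{\CB}\le33-22=11$.
\end{proof}

\section{Limits on the value of information}\label{sec:limits}

\subsection{A payoff bound from the marginals}

Let $\gamma<1$. Let $\nu_j$ be the nonincreasing step function on $[0,1]$ whose value at a uniform point has the law of $v^j$. We call random variables $s_1,\dots,s_n$, jointly distributed with $\bm v$, \emph{ranks} if each is uniform on $[0,1]$ and $v^j=\nu_j(s_j)$ almost surely. Ranks always exist: given $\bm v$, draw $s_j$ uniformly from the step on which $\nu_j=v^j$. Define
\begin{align}
\Lambda&:=\sum_{j=1}^n\int_0^1\nu_j(s)\max\Big\{1-\frac{2s}\gamma,\,-1\Big\}\,ds,\label{eq:Lambda}\\
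M&:=\sum_{j=1}^n\int_0^\gamma s\,\nu_j(s)\,ds,\qquad \kappa:=\frac{X_I}{M},\notag\\
b_j(s)&:=\kappa\int_{\min\{s,\gamma\}}^\gamma\nu_j(t)\,dt .\notag
\end{align}
Each $b_j$ is convex and nonincreasing, and $\sum_j\int_0^1b_j=X_I$.

\begin{theorem}\label{thm:bound}
Let $\gamma<1$.

(a) For every prior, $\up^{\CB}\le\up^{\GL}\le\Lambda$.

(b) If there are ranks with $\sum_jb_j(s_j)=X_I$ almost surely, then both games have an equilibrium with payoff $\Lambda$ to $I$.

(c) If $\max_j\int_0^\gamma\nu_j\le M$, then some prior with the same marginals satisfies the hypothesis of (b).
\end{theorem}

The proof is in the Appendix. The $b_j$ are monotone all-pay auction bids as in Siegel \cite{Siegel}, and the Lotto calculation is of the kind made in \cite{PCAM}. Theorem \ref{thm:main} makes the bound valid under hard budgets for all priors. For part (c) we reverse the usual order of analysis: we first choose a budget-feasible joint law for the bids, and then read the prior off from it.

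\subsection{The budget needed to win}

\begin{corollary}\label{cor:spread}
Let $\alpha,\gamma\in(0,1)$. For every prior on $[\alpha,1]^n$,
\begin{equation}\label{eq:spread}
\up^{\CB}\le\up^{\GL}\le\frac n4\big[(1+3\alpha)\gamma-4\alpha\big].
\end{equation}
If $n\gamma(1+3\alpha)\ge4(1+\alpha)$, the right side is the equilibrium payoff of both games for some such prior. In particular, for $n\ge1+1/\alpha$ and in either game, $I$ wins under some prior on $[\alpha,1]^n$ if and only if
\begin{equation}\label{eq:threshold}
\gamma>\frac{4\alpha}{1+3\alpha}.
\end{equation}
\end{corollary}
\begin{proof}
The weight in \eqref{eq:Lambda} changes sign at $s=\gamma/2$. So $\Lambda$ is largest when each $\nu_j$ equals $1$ below $\gamma/2$ and $\alpha$ above it, which gives \eqref{eq:spread}. For these marginals, $\int_0^\gamma\nu_j=\gamma(1+\alpha)/2$ and $M=n\gamma^2(1+3\alpha)/8$. The stated condition is therefore that of Theorem \ref{thm:bound}(c). It follows from \eqref{eq:threshold} when $n\ge1+1/\alpha$.
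\end{proof}

We can compare this with the winning region in \cite[Cor.~3]{PCAM}. There, up to scaling, one of three battlefields is worth $1$ and the others are worth $\alpha$. For $\gamma>\frac13$, player $I$ wins that Lotto game when $\alpha<(\gamma-\frac13)/(4\gamma-3\gamma^2-\frac13)$. Condition \eqref{eq:threshold} reads $\alpha<\gamma/(4-3\gamma)$. After cross-multiplying, the two thresholds differ by $(1-\gamma)(3\gamma-2)^2/3$. Thus the threshold of \cite{PCAM} cannot be improved at $\gamma=\frac23$, by any prior on any number of battlefields in either game. It can be improved at every other $\gamma\in(\frac13,1)$. For $\alpha=\frac1{10}$, the required budget ratio falls from $\sqrt2-1\approx0.41$ to $\frac4{13}\approx0.31$, and no further.

\subsection{Three battlefields with hard budgets}

The three-battlefield prior of \cite{PCAM} is a uniformly random cyclic shift of $c\,(1,\alpha,\beta)$, where $1>\alpha\ge\beta>0$ and $c=1/(1+\alpha+\beta)$. By Theorem \ref{thm:main}, its Lotto payoff bounds its Blotto payoff for all $\gamma<1$. The gap can be large. If $\gamma<\frac12$, then $U$ secures two random battlefields outright and $\up^{\CB}\le-\frac13$. Yet $I$ wins the Lotto game when $\gamma>\frac13$ and $\alpha,\beta$ are small enough. In the following region there is no gap.

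\begin{corollary}\label{cor:three}
Let $\frac23<\gamma<1$. Suppose that $\alpha+\beta(3\gamma-2)^2\ge1$, or that $\alpha=\beta$ and $\alpha(3\gamma-1)^2\ge1$. Then, for the prior above, both games have an equilibrium with payoff\footnote{In the arXiv text of \cite[Thm.~2]{PCAM}, the $\beta$ term is printed as $3\beta\gamma(1-\frac2{3\gamma})$. The bracket should be squared. This is also needed for the agreement of the last two regimes at $\alpha=\beta$, which is used there.}
\begin{equation}\label{eq:three}
c\Big[2-\frac1{3\gamma}+\alpha\Big(2-\frac1\gamma\Big)+\frac{\beta(3\gamma-2)^2}{3\gamma}\Big]-1 .
\end{equation}
\end{corollary}
\begin{proof}
Each $\nu_j$ equals $c$, $c\alpha$, $c\beta$ on the successive thirds of $[0,1]$, and \eqref{eq:Lambda} evaluates to \eqref{eq:three}. All the $b_j$ equal one function $b$. In each state, give the three battlefields ranks that are uniform on their respective thirds. In units of $\kappa c/3$, the ranges of $b$ on the thirds have lengths $1$, $\alpha$ and $\beta(3\gamma-2)$. Its averages exceed its minima by $\frac12$, $\frac\alpha2$ and $\frac\beta2(3\gamma-2)^2$. The first hypothesis is therefore the condition $R\le\mu$ of Lemma \ref{lem:mix}, after each interval is reversed and rescaled. So the ranks can be coupled to make $\sum_jb(s_j)$ equal to its mean $3\int_0^1b=X_I$, and Theorem \ref{thm:bound}(b) applies.

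If $\alpha=\beta$, give both minor battlefields ranks uniform on $[\frac13,1]$ instead. With $z=3\gamma-1$, in the same units, $R=\max\{1,\alpha z\}$ and $\mu=(1+\alpha z^2)/2$. Since $\mu\ge\sqrt\alpha\, z\ge\alpha z$, the second hypothesis gives $R\le\mu$.
\end{proof}

For instance, $\alpha=\beta=\frac12$ and $\gamma=\frac56$ give the payoff $\frac1{40}$. The weaker player therefore wins this three-battlefield game with hard budgets.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Think of $Q_j(w)$ as the price that $I$ must pay to win battlefield $j$ with probability $w$. We will change these prices so that $U$ can meet its budget on every draw, while every bundle that $I$ could not afford remains unaffordable.

Throughout Subsections A--C, the functions $Q_1,\dots,Q_n$ are continuous, increasing and strictly convex on $[0,1]$, with $Q_j(0)=0$. We write $z_+=\max\{z,0\}$.

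\begin{lemma}\label{lem:key}
Let $0<g<\mu_0:=\sum_j\int_0^1Q_j$. There are continuous nondecreasing functions $\phi_j:\mathbb R_+\to\mathbb R_+$ with $\phi_j(0)=0$, and random variables $W_j$, each uniform on $[0,1]$, such that

(a) $\sum_j\phi_j(z_j)\ge g$ whenever $\sum_jz_j\ge g$;

(b) $\sum_j\phi_j(Q_j(W_j))\le\mu_0$ almost surely.
\end{lemma}

Two ingredients of the proof are borrowed. The coupling pairs one high coordinate with low values of the others and mixes what remains, as in the minimal-sum constructions of \cite{WW11,JHW}. Property (a) comes from a weighted sum of inequalities of the knapsack-cover type \cite{CFLP}. The main work is to choose the coupling and the weights together so that (b) holds with no loss.

\subsection{Trimming the distributions}

A \emph{frame} is a family of intervals $[l_j,r_j]\subseteq[0,1]$, $j=1,\dots,n$, of a common length $s>0$. Its base, range and mean are
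\begin{gather*}
C=\sum_jQ_j(l_j),\qquad R=\max_j\big(Q_j(r_j)-Q_j(l_j)\big),\\
\mu=\frac1s\sum_j\int_{l_j}^{r_j}Q_j-C .
\end{gather*}
To \emph{trim} a frame, choose $a_j\ge0$ with $A:=\sum_ja_j<s$. Then remove length $a_j$ from the right end of interval $j$, and length $A-a_j$ from its left end.

\begin{lemma}\label{lem:trim}
Let $\theta>0$, and let a frame satisfy $R>\max\{\mu,\theta\}$. It can be trimmed to a frame with parameters $C',R',\mu'$ such that $R'=\max\{\mu',\theta\}$, $\Delta:=C'-C>0$, and
\begin{align}
R'+\Delta&\le R,\label{eq:t1}\\
R'(2\mu'+\Delta-R')&\le\mu\mu' .\label{eq:t2}
\end{align}
\end{lemma}
\begin{proof}
After rescaling the intervals and subtracting constants, we may assume that every interval is $[0,1]$ and $Q_j(0)=0$. For $A\in[0,1)$, choose $a_j\ge0$ with sum $A$ to minimize $\sum_j\int_{A-a_j}^{1-a_j}Q_j$. The derivative of term $j$ in $a_j$ is $-R'_j$, where
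\[
R'_j:=Q_j(1-a_j)-Q_j(A-a_j).
\]
By strict convexity, $R_j'$ is strictly decreasing in $a_j$. So the minimizer is unique, and hence continuous in $A$. Optimality gives $R'_j=R'$ whenever $a_j>0$.

The continuous function $R'-\max\{\mu',\theta\}$ of $A$ is positive at $0$. It is negative near $1$, where $R'\to0$. Fix a zero $A\in(0,1)$, and put $s=1-A$, $l_j=A-a_j$ and $r_j=1-a_j$. Since $\sum_jl_j=(n-1)A>0$, we have $\Delta>0$.

By convexity, $Q_j(w)=\int(w-h)_+\,\rho_j(dh)$ for a nonnegative measure $\rho_j$ on $[0,1)$. In the Hilbert space $\bigoplus_jL^2(\rho_j)$, define nonnegative vectors $f,d,e$ by
\[
f_j(h)=1-h,\quad d_j(h)=(r_j-\max\{h,l_j\})_+,
\]
and $e=f-d$. The pair $(d_j,e_j)$ equals $(s,\,a_j+l_j-h)$ for $h\le l_j$. It equals $(r_j-h,\,a_j)$ for $l_j<h\le r_j$, and $(0,\,1-h)$ for $h>r_j$. In all three cases,
\begin{align*}
e_jd_j&=a_jd_j+s(l_j-h)_+,\\
e_j^2&\le a_je_j+A(l_j-h)_+ .
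\end{align*}
We have $\int d_j\,d\rho_j=R'_j$ and $\sum_j\int(l_j-h)_+\,d\rho_j=\Delta$. Also, $\int e_j\,d\rho_j=Q_j(1)-R'_j$, which is at most $R-R'$ if $a_j>0$. Therefore
\[
\langle e,d\rangle=AR'+s\Delta,\qquad\|e\|^2\le A(R-R'+\Delta).
\]
The function $(w-h)_+$ of $w$ has integral $f_j(h)^2/2$ over $[0,1]$. Its excess over $(l_j-h)_+$ has integral $d_j(h)^2/2$ over $[l_j,r_j]$. Hence $\|f\|^2=2\mu$ and $\|d\|^2=2s\mu'$, and so
\[
\langle f,d\rangle=\|d\|^2+\langle e,d\rangle=R'+s(2\mu'+\Delta-R').
\]

Now use $4xy\le(x+y)^2$ and the Cauchy--Schwarz inequality twice:
\begin{gather*}
4AR's\Delta\le\langle e,d\rangle^2\le2s\mu'A(R-R'+\Delta),\\
4R's(2\mu'+\Delta-R')\le\langle f,d\rangle^2\le4s\mu\mu' .
\end{gather*}
As $0<\mu'\le R'$, the first line gives \eqref{eq:t1}. The second gives \eqref{eq:t2}.
\end{proof}

\subsection{Construction of the prices}

We begin the proof of Lemma \ref{lem:key}. Let frame $0$ have all intervals equal to $[0,1]$. If its range is at most $\mu_0$, take $\phi_j(z)=z$ and apply Lemma \ref{lem:mix}. From now on, assume its range exceeds $\mu_0$, and put
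\[
N:=\frac g{\mu_0-g}.
\]

We build nested frames. Frame $k$ has intervals $[l_j^k,r_j^k]$ and parameters $C_k,R_k,\mu_k$. Put $c_j^k:=Q_j(l_j^k)$ and $\theta_k:=g-C_k$. Obtain frame $k+1$ from frame $k$ by Lemma \ref{lem:trim} with $\theta=\theta_k$. Stop at the first $K\ge1$ for which
\[
R_K=\mu_K,\quad\text{or}\quad\theta_K\le0,\quad\text{or}\quad K\ge N .
\]
Every step is legitimate. Indeed, $R_0>\mu_0>\theta_0>0$, and for $1\le k<K$ we have $R_k>\mu_k$ and $R_k=\theta_{k-1}>\theta_k>0$.

Let $\sigma_k:=R_k-\theta_k=C_k+R_k-g$. By \eqref{eq:t1}, and since $R_K\ge\theta_{K-1}>\theta_K$,
\[
\sigma_1\ge\dots\ge\sigma_K>0 .
\]
Moreover, $\sigma_k=C_k-C_{k-1}$ for $1\le k<K$. Define nonnegative weights $\lambda_0=1/\sigma_1$ and $\lambda_p=1/\sigma_{p+1}-1/\sigma_p$ for $1\le p<K$. Let
\[
P(z):=\sum_{p=0}^{K-1}\lambda_p(z-C_p)_+,\qquad z\in\mathbb R .
\]
This convex function satisfies $P(C_k)=k$ for $k<K$. Its largest slope is $1/\sigma_K$, attained on $[C_{K-1},\infty)$. In particular,
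\begin{equation}\label{eq:Pg}
P(g)=\sum_{p=0}^{K-1}\lambda_p\theta_p=K-1+\frac{\theta_{K-1}}{\sigma_K}.
\end{equation}

\begin{lemma}\label{lem:count}
We have $P(g)\ge N$.
\end{lemma}
\begin{proof}
Whenever $R_{k+1}=\theta_k$, inequality \eqref{eq:t2} becomes
\begin{equation}\label{eq:rec}
\frac{\mu_k}{\theta_k}+\frac{\theta_{k+1}}{\mu_{k+1}}\ge2 .
\end{equation}
By the stopping rule, $K-1<N$. We claim that
\begin{equation}\label{eq:inv}
\frac{\mu_k}{\theta_k}\le1+\frac1{N-k},\qquad0\le k\le K-1 .
\end{equation}
This is an equality for $k=0$. If it holds for some $k<K-1$, then \eqref{eq:rec} gives $\theta_{k+1}/\mu_{k+1}\ge(N-k-1)/(N-k)>0$, which is \eqref{eq:inv} for $k+1$.

By \eqref{eq:Pg} and \eqref{eq:inv} with $k=K-1$, the lemma holds if
\begin{equation}\label{eq:last}
\sigma_K\le\mu_{K-1}-\theta_{K-1}.
\end{equation}
If $R_K=\mu_K$, then \eqref{eq:t2} gives $\mu_{K-1}\ge R_K+\theta_{K-1}-\theta_K$, which is \eqref{eq:last}. Otherwise $R_K=\theta_{K-1}>\mu_K$ and $\sigma_K=\theta_{K-1}-\theta_K$. If $\theta_K\le0$, then \eqref{eq:rec} gives
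\[
\mu_{K-1}\ge2\theta_{K-1}-\theta_K\frac{\theta_{K-1}}{\mu_K}\ge2\theta_{K-1}-\theta_K,
\]
which is again \eqref{eq:last}. In the remaining case, $\theta_K>0$ and $K\ge N$. Then $\sigma_K<\theta_{K-1}$, and \eqref{eq:Pg} directly gives $P(g)>K\ge N$.
\end{proof}

We now define
\begin{gather*}
\phi_j(z):=\frac g{P(g)}\sum_{p=0}^{K-1}\lambda_p\min\{(z-c_j^p)_+,\theta_p\},\\
S_p(\bm z):=\sum_{j=1}^n\min\{(z_j-c_j^p)_+,\theta_p\}.
\end{gather*}
If $\sum_jz_j\ge g$, then $S_p(\bm z)\ge\theta_p$ for each $p<K$. Indeed, either one term equals $\theta_p$, or the sum is at least $\sum_jz_j-C_p$. With \eqref{eq:Pg}, this proves part (a) of Lemma \ref{lem:key}.

\subsection{Construction of the coupling}

Write $Z_j=Q_j(W_j)$. It suffices to find a coupling for which
\begin{equation}\label{eq:goal}
\sum_{p=0}^{K-1}\lambda_pS_p(\bm Z)\le P(g)+1
\end{equation}
almost surely. By Lemma \ref{lem:count}, this gives $\sum_j\phi_j(Z_j)\le g(1+1/N)=\mu_0$.

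For $1\le k\le K$, let $a_j^k=r_j^{k-1}-r_j^k$. Select the pair $(k,j)$ with probability $a_j^k$. In that event, draw $\tau$ uniformly from $[0,1]$ and set
\begin{align*}
W_j&=(1-\tau)r_j^{k-1}+\tau r_j^k,\\
W_i&=(1-\tau)l_i^{k-1}+\tau l_i^k\qquad(i\ne j).
\end{align*}
The remaining probability is the common length of the intervals in frame $K$. With this probability, use the coupling of Lemma \ref{lem:mix}, rescaled to frame $K$. Since $l_i^k-l_i^{k-1}=\sum_{j\ne i}a_j^k$, each $W_i$ is uniform on $[0,1]$.

On the remaining event, $Z_i\ge c_i^p$ for all $i$ and $p$. As $R_K\ge\mu_K$, we also have $\sum_iZ_i\le C_K+R_K=g+\sigma_K$. Thus $S_p(\bm Z)\le\theta_p+\sigma_K$. Since $\sum_p\lambda_p=1/\sigma_K$, inequality \eqref{eq:goal} follows.

On the event $(k,j)$, put $c_i=(1-\tau)c_i^{k-1}+\tau c_i^k$, $C=\sum_ic_i$ and $R=(1-\tau)R_{k-1}+\tau R_k$. By convexity, $Z_i\le c_i$ for $i\ne j$, and $Z_j\le c_j+R$. The differences $c_i-c_i^p$ are all nonnegative if $p<k$, and all nonpositive if $p\ge k$. Hence
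\begin{align*}
S_p(\bm Z)&\le\textstyle\sum_i(c_i-c_i^p)_++\min\{R,\theta_p\}\\
&=(C-C_p)_++\theta_p-(g-R-C_p)_+ .
\end{align*}
So the left side of \eqref{eq:goal} is at most $P(g)+D(\tau)$, where
\[
D(\tau):=P(C)-P(g-R).
\]
We have $\theta_{k-1}\le R_k\le R\le R_{k-1}$. Thus $g-R$ stays in $(-\infty,0]$ if $k=1$, and in $[C_{k-2},C_{k-1}]$ if $k\ge2$. The function $P$ is affine on that interval, so $D$ is convex in $\tau$. Its endpoint values are $P(C_m)-P(C_m-\sigma_m)$ for $m=k-1$ and $m=k$. This quantity is $0$ for $m=0$ and $1$ for $1\le m<K$. It is at most $1$ for $m=K$, because $P$ has slope at most $1/\sigma_K$. Hence $D(\tau)\le1$, which proves \eqref{eq:goal} and completes the proof of Lemma \ref{lem:key}.\hfill$\square$

\subsection{From prices to strategies}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bm Y\sim F_U$. For $w\in[0,1)$, let $q_j(w)$ be the infimum of $\E\xi$ over random bids $\xi\ge0$, independent of $Y_j$, with $\PP(\xi>Y_j)\ge w$. The function $q_j$ is nondecreasing and $q_j(0)=0$. It is convex because bids can be mixed. Any constant bid above the $w$-quantile of $Y_j$ is admissible, so $q_j(w)$ is at most that quantile. Hence $q_j$ is finite and continuous on $[0,1)$, and $\sum_j\int_0^1q_j\le X_U$.

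Choose $t\in(\gamma,1)$ with $2(1-t^2)\le\varepsilon$. Since $q_j(tw)\le tq_j(w)$, there is $\eta>0$ such that the functions
\[
Q_j(w):=q_j(tw)+\eta w^2
\]
satisfy $\sum_j\int_0^1Q_j=X_U$. Apply Lemma \ref{lem:key} with $g=X_I/t$, which lies in $(X_I,X_U)$. Let $G_U$ be the law of $(\phi_j(Q_j(W_j)))_{j=1}^n$. By part (b) of the lemma, $G_U\in\mathcal B(X_U)$.

Take any allocation $\bm x$ with $\sum_jx_j\le X_I$. The set of $w$ with $\phi_j(Q_j(w))\le x_j$ is an interval $[0,w_j]$. So $\bm x$ wins or ties battlefield $j$ against $G_U$ with probability $w_j$. Since $\sum_j\phi_j(Q_j(w_j))\le X_I<g$, part (a) gives $\sum_jQ_j(w_j)<g$. Therefore
\[
\textstyle\sum_jq_j(t^2w_j)\le t\sum_jQ_j(w_j)<X_I .
\]
By the definition of $q_j$, some $F\in\mathcal L(X_I)$ wins each battlefield $j$ against $F_U$ with probability at least $t^2w_j$. For every $\bm v$,
\[
u(\bm x,G_U;\bm v)\le\sum_jv^j(2w_j-1)\le u(F,F_U;\bm v)+\varepsilon\|\bm v\|_1 .
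\]
This proves the first claim. The second follows by averaging over the prior, letting $\varepsilon\to0$, and taking the infimum over $F_U$.
\end{proof}

\section{Conclusion}

We showed that when the weaker player is informed and the stronger player is not, the General Lotto payoff is a ceiling on what the weaker player can guarantee in the Colonel Blotto game. When the stronger player is the informed one, hard budgets can instead help the weaker player. For valuations in $[\alpha,1]$, information cannot produce a win at a budget ratio of $4\alpha/(1+3\alpha)$ or less, and this threshold is exact once there are at least $1+1/\alpha$ battlefields.

We have not determined the exact threshold for fewer battlefields. The conditions of Corollary \ref{cor:three} are proved only to be sufficient, and we do not compute the three-battlefield Blotto payoff outside them.

\appendix

\begin{proof}[Proof of Theorem \ref{thm:bound}]
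(a) The first inequality is Theorem \ref{thm:main}. For the second, let $U$ bid $b_j(\gamma(1-W_j))$ on battlefield $j$, with $W_j$ uniform on $[0,1]$. Its expected spending is $X_I/\gamma=X_U$. The bid has a continuous distribution function $F_j$, with $F_j(b_j(t))=1-t/\gamma$ for $t\in[0,\gamma]$.

Fix $s\in[0,1]$ and consider $\nu_j(s)F_j(x)-x/(\kappa\gamma)$ for $x\ge0$. This expression decreases for $x>b_j(0)$. Along $x=b_j(t)$ with $t\in[0,\gamma]$, its derivative in $t$ is $(\nu_j(t)-\nu_j(s))/\gamma$ almost everywhere. Since $\nu_j$ is nonincreasing, the maximum is attained at $t=\min\{s,\gamma\}$. Thus
\[
\nu_j(s)F_j(x)\le\nu_j(s)\Big(1-\frac s\gamma\Big)_++\frac{x-b_j(s)}{\kappa\gamma}.
\]
Substitute a rank $s_j$ for $s$ and $I$'s bid for $x$, sum over $j$, and take expectations. The last term contributes at most zero. So $I$ captures expected value at most $\sum_j\int_0^1\nu_j(s)(1-s/\gamma)_+\,ds$. Doubling this and subtracting $\sum_j\int_0^1\nu_j$ bounds its payoff by $\Lambda$.

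(b) Let $I$ draw the ranks from their conditional law given $\bm v$, and bid $b_j(s_j)$. This strategy meets the hard budget. Even with ties awarded to $U$, a bid $y$ on battlefield $j$ captures expected value
\[
\int_0^1\nu_j(s)\mathbf 1\{b_j(s)\le y\}\,ds=\int_\gamma^1\nu_j+\frac{\min\{y,b_j(0)\}}\kappa .
\]
As $X_U/\kappa=M/\gamma$, any Lotto strategy of $U$ captures at most $\sum_j\int_0^1\nu_j(s)\min\{s/\gamma,1\}\,ds$. Hence $I$ guarantees $\Lambda$.

Since $b_j(s_j)\le X_I$ almost surely and $b_j$ is continuous, $b_j(0)\le X_I<X_U$. Lemma \ref{lem:mix}, applied to $Q_j(w)=b_j(\gamma(1-w))$, therefore couples the bids of $U$ from part (a) so that they sum to $X_U$. Both strategies are now feasible in the Blotto game, and they guarantee $\Lambda$ and $-\Lambda$, respectively, against all Lotto strategies. They form an equilibrium of both games.

(c) Apply Lemma \ref{lem:mix} to $Q_j(w)=b_j(1-w)$. Here $C=0$, $R=\kappa\max_j\int_0^\gamma\nu_j$ and $\mu=\kappa M=X_I$, so $R\le\mu$. With $s_j=1-W_j$ we obtain $\sum_jb_j(s_j)=X_I$ almost surely. Take the prior to be the law of $(\nu_1(s_1),\dots,\nu_n(s_n))$. It has finite support and the prescribed marginals, and the $s_j$ are ranks for it.
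\end{proof}

\end{document}
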